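# ON THE EXACT ORDER OF HIGHER ORDER METHODS AT TRANSVERSAL SOLUTIONS OF SEMILINEAR PROBLEMS WITH HÖLDER CONTINUOUS DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Hammerstein equation $x-Kf(x)=g$, where $K$ is the Green operator of the Dirichlet Laplacian on a smooth bounded domain in $\mathbb R^d$, $g$ is of class $C^3$, and $f'$ is only Hölder continuous with exponent $p\in(0,1)$. The solution is assumed to be nonsingular and transversal, the latter meaning that $f$ is $C^3$ near the critical values of the solution, if there are any. We prove that the third-order quadrature variants of Newton's method have $R$-order at least $1+\sqrt{2+2p}$, and that their fifth-order extensions have $R$-order at least $\min\{5,4+2p\}$. Already for $d=1$, the second bound is best possible for every quadrature rule. The first is best possible for every rule that is not exact on quadratics, including that of Weerakoon and Fernando. In the extremal examples this method, although it has no memory, obeys a two-term error recursion like that of the secant method. A sixth-order method of Cordero et al. keeps order six for every $p$.

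**Key Words and Phrases:** Local convergence, order of convergence, iterative methods, Hölder continuity condition, Hammerstein equation, Weierstrass function.

**2020 Mathematics Subject Classification:** 65J15, 47H30, 47J25, 49M15, 35J61.

## 1. Introduction

This paper asks how fast the usual higher order iterations approach a solution $x^*$ of

$$F(x)=0 \tag{1.1}$$

when the derivative of the operator $F$ is only Hölder continuous. Boundary value problems and integral equations with nonsmooth reaction terms lead to such operators.

The basic iteration for (1.1) is Newton's method

$$x_{n+1}=x_n-F'(x_n)^{-1}F(x_n). \tag{1.2}$$

Faster variants come from quadrature. By a *rule* we mean a finitely supported signed measure $\mu$ on $[0,1]$ with $\int d\mu=1$ and $\int\tau\,d\mu=\frac12$. Every rule gives a third-order method

$$\begin{aligned} y_n&=x_n-F'(x_n)^{-1}F(x_n),\\ z_n&=x_n-\Big[\int F'(y_n+\tau(x_n-y_n))\,d\mu(\tau)\Big]^{-1}F(x_n),\\ x_{n+1}&=z_n.\end{aligned} \tag{1.3}$$

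The trapezoidal rule yields the method of Weerakoon and Fernando [18]; see [7, 13] for other rules. Cordero et al. [5] gained two orders with one more value of $F$. With $y_n,z_n$ as in (1.3), their fifth-order extension is

$$x_{n+1}=z_n-F'(y_n)^{-1}F(z_n). \tag{1.4}$$

With the same $y_n$, they also obtained the sixth-order method

$$\begin{aligned} z_n&=y_n-F'(x_n)^{-1}[2I-F'(y_n)F'(x_n)^{-1}]F(y_n),\\ x_{n+1}&=z_n-F'(y_n)^{-1}F(z_n).\end{aligned} \tag{1.5}$$

The orders 3, 5 and 6 are derived from Taylor expansions. Sharma and Parhi [14] proved local convergence of (1.4), with the trapezoidal rule, and of (1.5), assuming only that $F'$ is $p$-Hölder. They gave convergence radii, error bounds and a uniqueness ball. Related results under Hölder conditions are in [6, 11, 15]. The example motivating [14] is a Hammerstein equation on $[0,1]$ with Green's kernel and the nonlinearity $3x^{5/4}$.

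This leaves open whether the additional steps make the iteration any faster on such equations. The Hölder condition alone cannot show that they do. Under it, (1.3) and (1.4) may have orders $1+p$ and $(1+p)^2$, the same as one and two Newton steps (Example 3.1).

We answer the question for the class from which that example comes. Let $\Omega\subset\mathbb R^d$ be a bounded domain with smooth boundary. Let $v=Kw$ be the solution of $-\Delta v=w$, $v|_{\partial\Omega}=0$, and put

$$F(x)=x-Kf(x)-g,\qquad x\in X=C(\bar\Omega). \tag{1.6}$$

Suppose that $g\in C^3(\bar\Omega)$, that $f'$ is $p$-Hölder with $0<p<1$, and that $F'(x^*)$ is invertible. Suppose also that $x^*$ is *transversal*, that is, $f$ is $C^3$ near the critical values of $x^*$. This places no restriction on $f$ if $\nabla x^*$ does not vanish. For $f(x)=|x|^{1+p}$ it says that $0$ is a regular value of $x^*$. Under these assumptions we prove the following.

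* Method (1.3) has $R$-order at least $1+\sqrt{2+2p}$. This is best possible whenever $\int\tau^2d\mu\ne\frac13$, in particular for the trapezoidal and midpoint rules.
* Method (1.4) has $R$-order at least $\min\{5,4+2p\}$. This is best possible for every rule. So $R$-order five is guaranteed precisely when $p\ge\frac12$.
* Method (1.5) has $R$-order at least six.

The last statement follows from a single integration by parts. The first two are the main results, and they rest on a quadratic effect. The quadrature step leaves in the error a small oscillation, whose wavelength is the size of the preceding error. This oscillation is correlated with $f'(x^*)$, so their product does not average out in the next step. In our extremal examples the errors $e_n=x_n-x^*$ of (1.3) therefore satisfy

$$\|e_{n+1}\|\asymp\|e_n\|^2\,\|e_{n-1}\|^{1+2p}, \tag{1.7}$$

although $x_{n+1}$ is computed from $x_n$ alone. For (1.4), the same effect puts the squared increments of $f'$ into the error equation.

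It is known that the level sets of a function can make a superposition operator better behaved. Ulbrich [16] used a growth condition on level sets to obtain orders for semismooth Newton methods. D. and G. Wachsmuth [17] used transversality to differentiate the signum function and prove superlinear convergence of Newton's method. Smoothing by averaging along irregular paths is the subject of [4, 8]. We also borrow the product estimate of Young and Bony [19, 3], and the idea of subtracting a corrector to isolate a resonant product [1, 10]. To our knowledge, the two sharp orders and the law (1.7) are new.

Section 2 contains the convergence analysis of the three methods and the proof of sharpness. Section 3 gives examples, and Section 4 the conclusions.

## 2. Local convergence analysis

Let $F$ be given by (1.6), with $g\in C^3(\bar\Omega)$, and write $u=x^*$. We assume that

$$F(u)=0\ \text{ and }\ F'(u)\text{ is invertible on }X, \tag{2.1}$$

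$$f\in C^1(\mathbb R)\ \text{ and }\ f'\text{ is locally Hölder with exponent }p\in(0,1), \tag{2.2}$$

$$f\text{ is }C^3\text{ near }Z=\{u(t):t\in\bar\Omega,\ \nabla u(t)=0\}. \tag{2.3}$$

Elliptic regularity gives $u\in C^3(\bar\Omega)$. By (2.3) we can write $f=f_0+f_1$, where $f_0\in C^3$ and $f_1$ vanishes near $Z$. Put $\varphi=f_1'$. Choose a smooth function $\chi$ that is $0$ near $Z$ and $1$ near $\operatorname{supp}f_1$, and define

$$\omega=\frac{\chi(u)}{|\nabla u|^2}\in C^2(\bar\Omega),\qquad \partial v=\omega\,\nabla u\cdot\nabla v .$$

Thus $\partial u=\chi(u)$. A locally $p$-Hölder function that vanishes outside $\operatorname{supp}f_1$ is called *admissible*. Both $\varphi$ and $\varphi^2$ are admissible.

For $0\le r<2$, let $\|\cdot\|_r$ be the norm of the Hölder space $C^r(\bar\Omega)$. In particular $\|\cdot\|_0$ is the maximum norm and $\|v\|_1=\|v\|_0+\|\nabla v\|_0$. For $0<s<1$ and bounded $w$, put

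$$\|w\|_{-s}=\inf\{\|A\|_{1-s}+\|B\|_{L^\infty}:\ w=\operatorname{div}A+B\ \text{ in }\mathcal D'(\Omega)\}.$$

Clearly $\|w\|_{-s}\le\|w\|_0$ and $\|\partial v\|_{-s}\lesssim\|v\|_{1-s}$. The constants in $\lesssim$ and $\asymp$ may depend on the equation, the rule and the exponents, but not on the iterates. We write $O_r(\varepsilon)$ for a function whose $\|\cdot\|_r$ norm is $\lesssim\varepsilon$, and use $o_r(\varepsilon)$ similarly.

A function $v$ is called *small* if $v=Kw$ with $w\in X$ and $\|w\|_0\le r_0$, where $r_0$ is a sufficiently small constant. Then $v$ vanishes on $\partial\Omega$, $|\partial v|\le\frac12$, and $\|v\|_r\lesssim r_0$ for each $r<2$.

If $V\in X$ is close to $f'(u)$, then $I-KV$ has a uniformly bounded inverse on $X$, by the Banach lemma. We put $K_V=(I-KV)^{-1}K$ and note that

$$(I-KV)^{-1}v=v+KV(I-KV)^{-1}v=v+O_r(\|v\|_0),\qquad 0\le r<2. \tag{2.4}$$

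**Lemma 2.1.** *If $0<s<r\le1$, then*

$$\|Kw\|_{2-s}+\|K_Vw\|_{2-s}\lesssim\|w\|_{-s}, \tag{2.5}$$

$$\|vw\|_{-s}\lesssim\|v\|_r\|w\|_{-s}. \tag{2.6}$$

*If $d=1$, then also $\|K(A'+B)\|_1\lesssim\|A\|_0+\|B\|_{L^1}$.*

*Proof.* For $K$, (2.5) is the Schauder estimate for equations in divergence form [9, Theorems 8.16, 8.33 and 8.34]. For $K_V$ it follows from (2.4). The statement for $d=1$ follows by direct integration.

The estimate (2.6) is classical, and we recall the argument. We may assume $r<1$, $w=\operatorname{div}A$ and $\|A\|_{1-s}=\|v\|_r=1$. Extend $A$ and $v$ to $\mathbb R^d$, and let $A^j,v^j$ be their mollifications at scale $2^{-j}$. Put $A_0=A^0$ and $A_j=A^j-A^{j-1}$. Then

$$v\operatorname{div}A=\operatorname{div}\sum_jv^jA_j+\sum_j\big[(v-v^j)\operatorname{div}A_j-\nabla v^j\cdot A_j\big].$$

The terms of the second series are $O(2^{-j(r-s)})$. Those of the first are $O(2^{-j(1-s)})$ and have gradients $O(2^{js})$, so their sum is bounded in $C^{1-s}$. □

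**Lemma 2.2.** *Let $\psi$ be admissible or equal to $f'$. For small $v,w$ and $0<s<1$,*

$$\|\psi(u+v+w)-\psi(u+v)\|_{-s}\lesssim\|w\|_1^{\min\{1,p+s\}}. \tag{2.7}$$

*Proof.* Since $f_0'$ is locally Lipschitz, we may assume that $\psi$ is admissible. Let $Q$ be the difference in (2.7). Take $\Psi'=\psi$ and put

$$D=\Psi(u+v+w)-\Psi(u+v)=w\int_0^1\psi(u+v+\theta w)\,d\theta .$$

We have $\partial u=1$ wherever $Q\ne0$. Hence

$$(1+\partial v)\,Q=\partial D-\psi(u+v+w)\,\partial w. \tag{2.8}$$

The integral formula gives $\|D\|_p\lesssim\|w\|_p$. From $\nabla D=Q\nabla(u+v)+\psi(u+v+w)\nabla w$ we get $\|D\|_1\lesssim\|w\|_1^p$. Interpolation yields $\|D\|_{1-s}\lesssim\|w\|_1^{\min\{1,p+s\}}$. Since $(1+\partial v)^{-1}$ is bounded in $C^r$ for each $r<1$, (2.7) follows from (2.8) and (2.6). □

The error of the rule is described by

$$d\nu=d\mu-d\tau,\qquad M(r)=\int_{[0,1]}\tau^r\,d\nu,\qquad k(\tau)=\nu((\tau,1]).$$

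The measure $\nu$ annihilates $1$ and $\tau$, and $\int_0^1k\,d\tau=0$. For a small function $e$ we use the notation

$$\delta=\|e\|_p,\qquad\gamma=\|e\|_1,\qquad R_\psi[e]=e\int\psi(u+\tau e)\,d\nu(\tau).$$

Note that $\delta\lesssim\gamma$. For admissible $\psi$, take $\Phi''=\psi$ and introduce the corrector

$$P(\xi,h)=h\int\Phi(\xi+\tau h)\,d\nu(\tau).$$

This is a $C^2$ function. Unless arguments are shown, $P$ and its partial derivatives are evaluated at $(u(t),e(t))$ and regarded as functions on $\bar\Omega$. In particular $P_{\xi\xi}=R_\psi[e]$.

**Lemma 2.3.** *Let $\psi$ be admissible, $e$ small and $0<s<1$. Then*

$$\begin{gathered}|P|\lesssim|e|^3,\qquad\|P\|_p\lesssim\delta^3,\qquad\|P_h\|_p\lesssim\delta^2,\\ |P_\xi|\lesssim\delta^{2+p},\qquad |P_{\xi\xi}|+|P_{\xi h}|\lesssim\delta^{1+p},\qquad|P_{hh}|\lesssim\delta,\end{gathered} \tag{2.9}$$

$$P_h=\tfrac32M(2)\,e^2\psi(u)+O_0(\delta^{2+p}),\qquad P_\xi=e^2\int_0^1k(\tau)\psi(u+\tau e)\,d\tau, \tag{2.10}$$

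$$\|R_\psi[e]\|_{-s}\lesssim\delta^{1+p}(\delta^s+\gamma). \tag{2.11}$$

*Moreover, for $0<\sigma\le p$, and also for $\sigma=0$ if $d=1$,*

$$KR_\psi[e]=-\omega P+K(\omega P_h\Delta e)+O_1\big(\delta^2\|e\|_{1+\sigma}+\gamma^3\big). \tag{2.12}$$

*Proof.* Differentiate $P$, and expand $\Phi$ and $\Phi'$ about $\xi$ with integral remainders. The polynomial terms disappear because $\nu$ annihilates $1$ and $\tau$. Thus, for $i+j\le2$,

$$\frac{\partial^{i+j}P}{\partial\xi^i\partial h^j}(\xi,h)=h^{3-i-j}\int\psi(\xi+\tau h)\,d\nu_{ij}(\tau).$$

Here $\nu_{ij}$ are finite signed measures on $[0,1]$ that do not depend on $\psi$, and $d\nu_{10}=k\,d\tau$. These identities hold for every continuous $\psi$. For $\psi=1$ we have $P=\frac12M(2)h^3$. So $\nu_{ij}$ has mass zero if $i\ge1$, and $\nu_{01}$ has mass $\frac32M(2)$. This proves (2.9) and (2.10). It also shows that all these functions vanish where $\chi(u)\neq1$.

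Consequently $R_\psi[e]=\partial(P_\xi)-P_{\xi h}\,\partial e$. By (2.9), $\|P_\xi\|_0\lesssim\delta^{2+p}$ and $\|P_\xi\|_1\lesssim\delta^{1+p}$. Hence $\|P_\xi\|_{1-s}\lesssim\delta^{1+p+s}$, and (2.11) follows.

Since $e\in C^1\cap W^{2,2}$, the chain rule gives

$$\Delta P=P_{\xi\xi}|\nabla u|^2+2P_{\xi h}\nabla u\cdot\nabla e+P_{hh}|\nabla e|^2+P_\xi\Delta u+P_h\Delta e .$$

Insert $P_{\xi h}\nabla u=\nabla(P_h)-P_{hh}\nabla e$ and $P_\xi=\partial P-P_h\partial e$. We obtain

$$\begin{aligned}\Delta(\omega P)={}&R_\psi[e]-\omega P_h\Delta e+2\operatorname{div}(\omega P_h\nabla e)\\ &-2P_h\nabla\omega\cdot\nabla e-\omega P_{hh}|\nabla e|^2+\omega\Delta u\,(\partial P-P_h\partial e)+2\operatorname{div}(P\nabla\omega)-P\Delta\omega .\end{aligned}$$

The second line is $O_{p-1}(\gamma^3)$, by (2.9), (2.6) and $\omega\Delta u\in C^1$. Also $\|\omega P_h\nabla e\|_\sigma\lesssim\delta^2\|e\|_{1+\sigma}$. Finally $K\Delta(\omega P)=-\omega P$, because $P$ vanishes on $\partial\Omega$. Applying $K$ and Lemma 2.1 proves (2.12). □

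From now on $P$ is formed with $\psi=\varphi$. Consider one iteration, and write

$$e=x_n-u,\qquad a=y_n-u,\qquad c=z_n-u,\qquad e_+=x_{n+1}-u .$$

Since $F(u+v)=v-K[f(u+v)-f(u)]$, the Newton step gives

$$a=-K_{f'(x_n)}\Big[e\int_0^1\big(f'(u+e)-f'(u+\theta e)\big)d\theta\Big]. \tag{2.13}$$

With $V=\int f'(u+\tau e+(1-\tau)a)\,d\mu$, the quadrature step gives

$$\begin{gathered}c=-K_V\big[R_\varphi[e]+S\big],\\ S=R_{f_0'}[e]+e\int\big(f'(u+\tau e+(1-\tau)a)-f'(u+\tau e)\big)d\mu.\end{gathered} \tag{2.14}$$

The last step of (1.4) or (1.5) gives

$$e_+=-K_{f'(y_n)}T,\qquad T=c\int_0^1\big(f'(u+a)-f'(u+\theta c)\big)d\theta. \tag{2.15}$$

These formulas hold for every $e\in X$ of sufficiently small norm. They show that each of $a,c,e_+$ has the form $Kw$ with $\|w\|_0\lesssim\|e\|_0^{1+p}$. The same holds for the second step of (1.5), because $F(y_n)$ has this form and the operators $(I-KV)^{\pm1}$ preserve it.

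Hence, for $x_0$ near $u$ in $X$, all three methods are well defined and converge to $u$. The errors $e_n=x_n-u$ are small for $n\ge1$, and

$$\|e_1\|_r\lesssim\|e_0\|_0\quad\text{for each }r<2. \tag{2.16}$$

**Lemma 2.4.** *Let $e$ be small and $0<s<p$. Put*

$$\eta=\|e\|_{2-s},\qquad\zeta=\delta^2\eta+\gamma^3,\qquad q=\min\{1,p+s\}.$$

*Then the functions in (2.13) and (2.14) satisfy, with $\sigma$ as in Lemma 2.3,*

$$\|a\|_1\lesssim\gamma^2,\qquad\|S\|_{-s}\lesssim\delta\gamma^{2q}, \tag{2.17}$$

$$c=\omega P-K_V(\omega P_h\Delta e)+O_1\big(\delta^2\|e\|_{1+\sigma}+\gamma^3\big), \tag{2.18}$$

$$\|c\|_p\lesssim\zeta,\qquad\|c\|_1\lesssim\delta^{2+p}+\zeta,\qquad\partial c=\omega P_\xi+O_0(\zeta), \tag{2.19}$$

$$\|c\|_{2-s}\lesssim\delta^{1+p}(\delta^s+\gamma)+\delta\gamma^{2q}. \tag{2.20}$$

*Proof.* Use (2.7) in the norm $\|\cdot\|_{p-1}$, and (2.6) with $r=1$. The bracket in (2.13) is then $O_{p-1}(\gamma^2)$, so $\|a\|_1\lesssim\gamma^2$. Since $f_0\in C^3$, we have $|R_{f_0'}[e]|\lesssim\delta^3$, and the same argument gives $S=O_{p-1}(\gamma^3)$. Using instead the norm $\|\cdot\|_{-s}$ and $r=p$ gives the second bound in (2.17).

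Now (2.18) follows from (2.14), (2.12) and (2.4). By (2.6) and (2.9), $\|\omega P_h\Delta e\|_{-s}\lesssim\delta^2\eta$. With $\sigma=\min\{p,1-s\}$ we conclude that $c=\omega P+O_1(\zeta)$. Together with (2.9), this gives (2.19). Finally, (2.20) follows from (2.14), (2.11) and (2.17). □

We say that a method has *local order* $\ell>1$ if there is a constant $C$ such that, for all $x_0$ sufficiently close to $x^*$ in $X$,

$$\|x_n-x^*\|_0\le\big(C\|x_0-x^*\|_0\big)^{\ell^{\,n-1}},\qquad n\ge1. \tag{2.21}$$

Every sequence of iterates converging to $x^*$ then has $R$-order at least $\ell$ in the sense of [12].

### 2.1. Local convergence analysis of method (1.3)

Put $\lambda=1+\sqrt{2+2p}$. Then

$$\lambda^2=2\lambda+1+2p,\qquad2+p<\lambda<3,\qquad\lambda^2<3(2+p). \tag{2.22}$$

The last inequality is equivalent to $(1-p)^2>0$.

**Theorem 2.1.** *Suppose that (2.1)–(2.3) hold. For every rule $\mu$, method (1.3) has every local order $\ell<\lambda$. In particular, its $R$-order is at least $1+\sqrt{2+2p}$.*

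*Proof.* We may assume $\ell>2+p$. By (2.22) we can choose $s\in(0,p)$ and $\alpha,\beta\in(0,1)$ with

$$\frac\ell3<\alpha<\frac{2+p}{\ell},\qquad\ell-2<\beta<\frac{1+p+s}{\ell}.$$

Then $\alpha>\max\{\frac23,p\}$, so $2q\alpha\ge p+s$. Suppose that $e$ is small and

$$\delta\le\varepsilon,\qquad\gamma\le\varepsilon^\alpha,\qquad\eta\le\varepsilon^\beta. \tag{2.23}$$

Then $\zeta\le\varepsilon^{2+\beta}+\varepsilon^{3\alpha}=o(\varepsilon^\ell)$ as $\varepsilon\to0$. Lemma 2.4 gives

$$\|c\|_p=o(\varepsilon^\ell),\qquad\|c\|_1\lesssim\varepsilon^{2+p}=o(\varepsilon^{\ell\alpha}),\qquad\|c\|_{2-s}\lesssim\varepsilon^{1+p+s}=o(\varepsilon^{\ell\beta}).$$

So, if $\varepsilon$ is below a fixed threshold, $e_+=c$ satisfies (2.23) with $\varepsilon^\ell$ in place of $\varepsilon$. By (2.16), $e_1$ satisfies (2.23) with $\varepsilon=C\|e_0\|_0$. Induction proves (2.21). □

### 2.2. Local convergence analysis of method (1.4)

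Write $Q_v=\varphi(u+v)-\varphi(u)$. We shall use the identity

$$2\varphi(u)\varphi(u+v)=-Q_v^2+\varphi^2(u+v)+\varphi^2(u). \tag{2.24}$$

**Lemma 2.5.** *With the assumptions and notation of Lemma 2.4, method (1.4) satisfies the error equation*

$$e_+=-\frac12K_{f'(y_n)}\Big[\omega\,a\,e^2\int_0^1k(\tau)\,Q_{\tau e}^2\,d\tau\Big]+O_1\big(\gamma^{4+3p}+\gamma^4\eta\big). \tag{2.25}$$

*Moreover,*

$$\|e_+\|_1\lesssim\gamma^{4+2p}+\gamma^4\eta,\qquad\|e_+\|_{2-s}\lesssim\gamma^{2+2q}\eta. \tag{2.26}$$

*Proof.* Since $\delta\lesssim\gamma\lesssim\eta\lesssim1$, Lemma 2.4 gives

$$\|c\|_p\lesssim\zeta\lesssim\gamma^2\eta,\qquad \|a\|_1+\|c\|_1\lesssim\gamma^2 .$$

By (2.6) and (2.7), $\|T\|_{-s}\lesssim\|c\|_p\gamma^{2q}$. This proves the second bound in (2.26).

The contribution of $f_0$ to $T$ is $O_0(\gamma^4\eta)$. For $w=a$ or $w=\theta c$, put $D_w=f_1(u+w)-f_1(u)$. By (2.8) with $v=0$,

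$$c\,Q_w=\partial(cD_w)-D_w\,\partial c-c\,\varphi(u+w)\,\partial w=-D_w\,\partial c+O_{p-1}(\gamma^4\eta).$$

If $w=\theta c$, then also $|D_w\partial c|\lesssim\gamma^4\eta$. If $w=a$, we use $D_a=a\varphi(u)+O_0(\gamma^{2+2p})$, together with (2.19) and (2.9). The result is

$$T=-\omega\,a\,\varphi(u)P_\xi+O_{p-1}(\gamma^{4+3p}+\gamma^4\eta).$$

By (2.10), (2.24) and $\int k\,d\tau=0$,

$$\varphi(u)P_\xi=-\frac{e^2}2\int_0^1k\,Q_{\tau e}^2\,d\tau+\frac{e^2}2\int_0^1k\,\big(\varphi^2(u+\tau e)-\varphi^2(u)\big)d\tau .$$

After multiplication by $\omega a$, the last term is $O_{p-1}(\gamma^5)$, by (2.6) and Lemma 2.2 with $\psi=\varphi^2$. Now (2.15) and (2.5) give (2.25). The first bound in (2.26) follows from $Q_{\tau e}^2\lesssim\gamma^{2p}$. □

**Theorem 2.2.** *Suppose that (2.1)–(2.3) hold. For every rule $\mu$, method (1.4) has local order $4+2p$ if $p<\frac12$, every local order below $5$ if $p=\frac12$, and local order $5$ if $p>\frac12$. In particular, its $R$-order is at least $\min\{5,4+2p\}$.*

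*Proof.* If $p>\frac12$, take $s=\frac12$. Then $q=1$, and (2.26) gives $\|e_+\|_{3/2}\lesssim\|e\|_{3/2}^5$. With (2.16), this proves the claim.

Let $p<\frac12$, so that $q=p+s$. Since $2p(3+2p)<2+4p$, we can choose $s\in(0,p)$ and $\beta<1$ with

$$2p<\beta,\qquad(4+2p)\beta<2+2q+\beta. \tag{2.27}$$

Suppose that $\gamma\le\varepsilon$ and $\eta\le\varepsilon^\beta$, with $\varepsilon$ sufficiently small. By (2.26) and (2.27), $e_+$ satisfies the same two inequalities with $C\varepsilon^{4+2p}$ in place of $\varepsilon$. Induction, starting from (2.16), gives (2.21).

If $p=\frac12$, apply the preceding case with smaller exponents. □

### 2.3. Local convergence analysis of method (1.5)

This method has no quadrature step, and it loses no order.

**Theorem 2.3.** *Suppose that (2.1)–(2.3) hold. Then method (1.5) has local order $6$.*

*Proof.* Let $e$ be small, and put

$$E=I-F'(x_n)^{-1}F'(y_n),\qquad B=F'(x_n)^{-1}[2I-F'(y_n)F'(x_n)^{-1}].$$

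By (2.4), $B$ is uniformly bounded on $C^1(\bar\Omega)$. By (2.5)–(2.7), $\|Ev\|_1\lesssim\gamma\|v\|_1$ and $\|F'(y_n)a-F(y_n)\|_1\lesssim\|a\|_1^2$. Since $I-BF'(y_n)=E^2$ and $\|a\|_1\lesssim\gamma^2$,

$$c=E^2a+B\,[F'(y_n)a-F(y_n)]=O_1(\gamma^4).$$

The same estimates, applied to (2.15), give $\|e_+\|_1\lesssim\|c\|_1(\|a\|_1+\|c\|_1)\lesssim\gamma^6$. Now use (2.16). □

### 2.4. Sharpness of the orders

Let $\Omega=(0,1)$. For $b>1$ consider the Weierstrass function

$$W(\xi)=\sum_{j\ge0}b^{-jp}\cos(b^j\xi),$$

which is $p$-Hölder. For $\kappa\ge0$ with $\kappa\sup|W|\le\frac14$, define

$$f'(\xi)=1+\xi+\kappa W(\xi),\qquad f(0)=0,\qquad u(t)=t,\qquad g=u-Kf(u). \tag{2.28}$$

Then $g\in C^3$ and $Z=\emptyset$. Since $\|K\|=\frac18$ on $X$ and $\frac34\le f'(u)\le\frac94$, conditions (2.1)–(2.3) hold. We take $\varphi=\kappa W$ and $\omega=1$. Near the solution, all the potentials $V$ in (2.13)–(2.15) satisfy $0\le V\le3$. Put $I_0=[\frac14,\frac34]$.

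**Lemma 2.6.** *Let $0\le V\le3$. Let $w\in X$ be nonnegative, with $\|w\|_0\le L\min_{I_0}w$. Then $v=K_Vw$ satisfies*

$$v(t)\ge\frac{\|w\|_0}{10L}\,t(1-t),\qquad\min_{I_0}v\ge\frac14\|v\|_0,\qquad\|v\|_1\le\|w\|_0\le40L\|v\|_0 .$$

*Proof.* The Neumann series gives $v\ge Kw$ and $\|v\|_0\le\frac15\|w\|_0$. Green's function satisfies $G(t,t')\ge t(1-t)t'(1-t')$, and $\int_{I_0}t(1-t)\,dt>\frac1{10}$. This proves the first and last inequalities. Also $0\le-v''=w+Vv\le\frac85\|w\|_0$. So $v$ is concave and $\|v'\|_0\le\frac45\|w\|_0$, which proves the other two. □

The mean square increment of $W$ is

$$\Gamma(h)=\sum_{j\ge0}b^{-2jp}\big(1-\cos(b^jh)\big).$$

Its behaviour for $b$ near $1$, stated in part (ii) below, is well known; see [2].

**Lemma 2.7.** (i) *For $v,h\in C^1[0,1]$,*

$$\big\|K\big[v\,(Q_h^2-\kappa^2\Gamma(h))\big]\big\|_1\lesssim\|v\|_1\|h\|_0^p\|h\|_1 .$$

(ii) *Let $\pi$ be a finite signed measure on $[0,1]$ with $\int\tau^{2p}d\pi\ne0$, and put $J(h)=\int\Gamma(\tau h)\,d\pi(\tau)$. If $b$ is close enough to $1$, there is $c_0>0$ such that, for all sufficiently small real $h\neq0$, $J(h)$ has a fixed sign and*

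$$c_0|h|^{2p}\le|J(h)|\le2c_0|h|^{2p}.$$

*Proof.* (i) We have

$$Q_h=\kappa\sum_j\operatorname{Re}\,[d_j\exp(ib^jt)],\qquad d_j=b^{-jp}\big(\exp(ib^jh)-1\big).$$

The coefficients satisfy $\sum_j\|d_j\|_0\lesssim\|h\|_0^p$ and $\|d_j\|_1\le b^{j(1-p)}\|h\|_1$.

Expand the square. The terms of frequency zero add up to $\frac12\kappa^2\sum|d_j|^2=\kappa^2\Gamma(h)$. Every other term has a frequency $N=\pm b^j\pm b^l$ with $|N|\ge(1-b^{-1})\max\{b^j,b^l\}$. Integration by parts and Lemma 2.1 give $\|K[A\exp(iNt)]\|_1\lesssim\|A\|_1/|N|$. So the terms with indices $j,l$ contribute at most a constant times

$$\|v\|_1\|h\|_1\big(b^{-lp}\|d_j\|_0+b^{-jp}\|d_l\|_0\big).$$

Summing over $j$ and $l$ proves (i).

(ii) Extending the sum defining $\Gamma$ to all $j\in\mathbb Z$ changes it by $O(h^2)$. The extended sum equals

$$|h|^{2p}\sum_{j\in\mathbb Z}U(j\log b+\log|h|),\qquad U(\xi)=\exp(-2p\xi)\,(1-\cos(\exp \xi)).$$

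The function $U$ is continuous and decays exponentially in both directions. As $b\downarrow1$, its Riemann sums with step $\log b$ tend to $\int U>0$, uniformly in the offset. Thus, given $\vartheta>0$, for $b$ near $1$ there is $c_b>0$ such that $\big|\Gamma(h)-c_b|h|^{2p}\big|\le\vartheta c_b|h|^{2p}$ for all small $h$. Integrate against $\pi$ and take $\vartheta$ small. □

**Theorem 2.4.** *Consider the equation defined by (2.28).*

(i) *Suppose $M(2)\ne0$ and $M(2p)\ne0$. For suitable $b$ and $\kappa$, there are starting points arbitrarily close to $x^*$ from which (1.3) converges, with nonzero errors satisfying*

$$\|e_{n+1}\|_0\asymp\|e_n\|_0^2\,\|e_{n-1}\|_0^{1+2p}\asymp\|e_n\|_0^{\lambda},\qquad n\ge1 .$$

(ii) *Suppose $p<\frac12$ and $M(1+2p)\ne0$. For suitable $b$ and $\kappa$, method (1.4) satisfies $\|e_{n+1}\|_0\asymp\|e_n\|_0^{4+2p}$ whenever $e_0$ is a sufficiently small positive multiple of $t(1-t)$.*

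(iii) *If $\kappa=0$, method (1.4) satisfies $\|e_{n+1}\|_0\asymp\|e_n\|_0^5$ for starting points of the same form.*

*Proof.* (i) Choose $b$ and $J$ by Lemma 2.7(ii) with $\pi=\nu$, and fix an allowed $\kappa>0$. Put $s=p/2$ and $L=2\cdot8^5$. By (2.22) we can choose $\alpha$ with

$$\lambda/3<\alpha<(2+p)/\lambda .$$

Then $\max\{\frac23,p\}<\alpha<1$, so $q\alpha>p$. Hence we can choose $\beta$ with

$$1+2p<\beta<\min\{1+2q\alpha,\lambda\}.$$

Call a nonzero small function $v$ *bell-shaped* if it does not change sign, $\min_{I_0}|v|\ge\frac18\|v\|_0$, and $\|v\|_p\le50L\|v\|_0$. Consider pairs $(e_-,e)$ of bell-shaped functions, with $\varepsilon_-=\|e_-\|_0$ and $\varepsilon=\|e\|_0$, such that

$$\begin{gathered}\big|\log(\varepsilon/\varepsilon_-^\lambda)\big|\le H,\qquad\|e_-\|_1\le\varepsilon_-^\alpha,\qquad\|e\|_1\le\varepsilon^\alpha,\\ \|e''-R_\varphi[e_-]\|_{-s}\le\varepsilon_-^\beta.\end{gathered} \tag{2.29}$$

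The constant $H\ge1$ is fixed below. We claim that $(e,c)$ is again such a pair if $\varepsilon_-$ is sufficiently small. Put $\varepsilon_*=\varepsilon^2\varepsilon_-^{1+2p}$. By (2.22) and (2.29), $\varepsilon_*\asymp\varepsilon^\lambda$.

*Step 1: the leading term.* We have $\gamma^3\le\varepsilon^{3\alpha}=o(\varepsilon_*)$. So (2.18), with $\sigma=0$, gives

$$c=P-K_V(P_he'')+o_1(\varepsilon_*).$$

Replacing $e''$ by $R_\varphi[e_-]$ causes an error $O_1(\varepsilon^2\varepsilon_-^\beta)$, by (2.6) and (2.9). Then replacing $P_h$ by $\frac32M(2)e^2\varphi(u)$ causes an error $O_1(\varepsilon^{2+p}\varepsilon_-^{1+p})$, by (2.10). Both errors are $o_1(\varepsilon_*)$.

By (2.24),

$$\varphi(u)R_\varphi[e_-]=-\frac{e_-}2\int Q_{\tau e_-}^2\,d\nu+\frac12R_{\varphi^2}[e_-].$$

We have $\|e^2\|_1\lesssim\varepsilon^{1+\alpha}$, and (2.11) gives $\|R_{\varphi^2}[e_-]\|_{-\alpha}\lesssim\varepsilon_-^{1+p+\alpha}$. So the last term contributes $O_1(\varepsilon^{1+\alpha}\varepsilon_-^{1+p+\alpha})$ to $c$.

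Since $\varepsilon\le\varepsilon_-$, we also have $\|e^2e_-\|_1\lesssim\varepsilon^{1+\alpha}\varepsilon_-$. By Lemma 2.7(i) and (2.4), replacing $Q_{\tau e_-}^2$ by $\kappa^2\Gamma(\tau e_-)$ therefore causes an error with the same bound. The ratio of this bound to $\varepsilon_*$ is of order $\varepsilon_-^{(\lambda+1)\alpha-\lambda-p}$. It tends to zero, because

$$(\lambda+1)\alpha>\frac{\lambda^2+\lambda}3=\lambda+\frac{1+2p}3>\lambda+p .$$

We have proved that

$$c=P+\tfrac34M(2)\kappa^2\,K_V\big[e^2\,e_-\,J(e_-)\big]+o_1(\varepsilon_*). \tag{2.30}$$

*Step 2: the induction step.* The function in brackets in (2.30) has constant sign. Its modulus $w$ satisfies

$$8^{-5}c_0\varepsilon_*\le\min_{I_0}w\le\|w\|_0\le2c_0\varepsilon_*,$$

so Lemma 2.6 applies. The corrector satisfies $\|P\|_p\lesssim\varepsilon^3=o(\varepsilon_*)$ and $|P|\lesssim\gamma^3t(1-t)$. The remainder in (2.30) vanishes at $0$ and $1$, so it is bounded by $o(\varepsilon_*)\,t(1-t)$.

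It follows that $c$ is bell-shaped and that

$$\big|\log(\|c\|_0/\varepsilon_*)\big|\le C_1. \tag{2.31}$$

The constant $C_1$ does not depend on $H$; only the required smallness of $\varepsilon_-$ does. Since $1+2p=\lambda(\lambda-2)$,

$$\big|\log(\|c\|_0/\varepsilon^\lambda)\big|\le(\lambda-2)\big|\log(\varepsilon/\varepsilon_-^\lambda)\big|+C_1 .$$

This is at most $H$ if we fix $H=\max\{1,C_1/(3-\lambda)\}$.

Next, (2.30) and (2.9) give $\|c\|_1\lesssim\varepsilon^{2+p}=o(\|c\|_0^\alpha)$. Finally, (2.14) gives $c''-R_\varphi[e]=S-Vc$. By (2.17), the $\|\cdot\|_{-s}$ norm of this function is $\lesssim\varepsilon^{1+2q\alpha}+\varepsilon^\lambda=o(\varepsilon^\beta)$. The claim is proved.

*Step 3: the starting point.* Let $h_0(t)=4t(1-t)$, and put

$$e_-=\varepsilon_-h_0,\qquad e_0=\varepsilon_-^\lambda h_0-KR_\varphi[e_-].$$

By Lemma 2.3, the function $KR_\varphi[e_-]$ is $O_p(\varepsilon_-^3)$ and $O_1(\varepsilon_-^{2+p})$, and its modulus is $\lesssim\varepsilon_-^3t(1-t)$. Also $e_0''-R_\varphi[e_-]=-8\varepsilon_-^\lambda$. So for sufficiently small $\varepsilon_-$, the pair $(e_-,e_0)$ is bell-shaped and satisfies (2.29). Start from $x_0=u+e_0$. Induction, (2.29) and (2.31) prove (i).

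(ii) We have $\int_0^1k(\tau)\tau^{2p}d\tau=M(1+2p)/(1+2p)\ne0$. Choose $b$ and $J$ by Lemma 2.7(ii) with $d\pi=k\,d\tau$, and take $s,\beta$ as in (2.27). Let $e$ be small, put $\varepsilon=\|e\|_0>0$, and suppose that

$$\min_{I_0}|e|\ge\varepsilon/8,\qquad\gamma\le50L\varepsilon,\qquad\eta\le\varepsilon^\beta, \tag{2.32}$$

where now $L=10^8$.

By (2.13) and Lemma 2.2 applied to $W$,

$$-a=K_{f'(x_n)}[e^2/2]+\rho,\qquad\|\rho\|_1\le C\kappa\gamma^2,$$

with $C$ independent of $\kappa$. The function $\rho$ vanishes at $0$ and $1$. By Lemma 2.6, the first term lies between $\varepsilon^2t(1-t)/1280$ and $\varepsilon^2/2$. We can therefore fix $\kappa>0$ so small that (2.32) implies

$$\varepsilon^2t(1-t)/2000\le-a\le\varepsilon^2 .$$

Then $ae^2J(e)$ has constant sign. Its modulus $w$ satisfies $\|w\|_0\le L\min_{I_0}w$ and $\|w\|_0\asymp\varepsilon^{4+2p}$. By (2.25), Lemma 2.7(i) and $\beta>2p$,

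$$e_+=-\tfrac12\kappa^2K_{f'(y_n)}\big[a\,e^2J(e)\big]+o_1(\varepsilon^{4+2p}).$$

For small $\varepsilon$, Lemma 2.6 shows that $\|e_+\|_0\asymp\varepsilon^{4+2p}$ and that $e_+$ satisfies the first two conditions in (2.32). The third follows from (2.26) and (2.27). Small positive multiples of $t(1-t)$ satisfy (2.32), so induction proves (ii).

(iii) If $\kappa=0$, then (2.13)–(2.15) become

$$a=-K_{f'(x_n)}[e^2/2],\qquad c=-K_V[ea/2],\qquad e_+=-K_{f'(y_n)}[c(a-c/2)].$$

Let $e$ have constant sign and $\min_{I_0}|e|\ge\varepsilon/4$, where $\varepsilon=\|e\|_0$ is small. By Lemma 2.6, $a$ and $c$ have constant signs, $|a|\asymp\varepsilon^2t(1-t)$ and $|c|\asymp\varepsilon^3t(1-t)$. One more application shows that $\|e_+\|_0\asymp\varepsilon^5$ and that $e_+$ inherits both properties of $e$. □

**Corollary 2.1.** *Fix $p\in(0,1)$ and a rule $\mu$. Take the infimum of the $R$-order over all domains, all equations (1.6) with $g\in C^3$ satisfying (2.1)–(2.3), and all sequences of iterates converging to $x^*$. For method (1.4) it equals $\min\{5,4+2p\}$. For method (1.3) it equals $1+\sqrt{2+2p}$, provided that $\int\tau^2d\mu\ne\frac13$.*

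*Proof.* The lower bounds are Theorems 2.1 and 2.2.

The function $M(r)=\int\tau^rd\mu-\frac1{1+r}$ is analytic for $r>0$. It is not identically zero, because its first term converges exponentially fast as $r\to\infty$. So its zeros are isolated. Thus parts (i) and (ii) of Theorem 2.4 apply, in their respective cases, with exponents $p'\ge p$ arbitrarily close to $p$. The resulting equations satisfy (2.2) with exponent $p$. For method (1.4) with $p\ge\frac12$, use part (iii). □

## 3. Examples

In this section $\Omega=(0,1)$ and $\mu$ is the trapezoidal rule. Thus (1.3) is the Weerakoon–Fernando method, and (1.4) is the fifth-order method studied in [14].

**Example 3.1.** Condition (2.3) cannot be omitted. Let $f(\xi)=|\xi|^{1+p}$, $g=0$ and $x^*=0$. Then (2.1) and (2.2) hold. Put $\varepsilon=\|e\|_0$ and $v=K|e|^{1+p}$. Substitution in the methods gives

$$a=-pv+o_0(\varepsilon^{1+p}),\qquad c=\tfrac{1-p}2\,v+o_0(\varepsilon^{1+p}),$$

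and, for (1.4),

$$e_+=C_pK(v^{1+p})+o_0(\varepsilon^{(1+p)^2}),\qquad C_p>0 .$$

By Lemma 2.6 with $V=0$, the condition $\min_{I_0}|e|\ge\varepsilon/8$ is preserved for small $\varepsilon$. From such starting points, (1.3) and (1.4) have the exact orders $1+p$ and $(1+p)^2$.

**Example 3.2.** Consider the Weierstrass equation (2.28). Here $M(r)=\frac12-\frac1{1+r}$, which vanishes only at $r=1$. So Theorem 2.4(i) applies for all $p\ne\frac12$, and Theorem 2.4(ii) for all $p<\frac12$. Table 1 compares the values in Corollary 2.1 with those in Example 3.1.

Table 1. Orders of convergence, evaluated from the formulas above

| $p$ | (1.3), Example 3.1 | (1.3), transversal | (1.4), Example 3.1 | (1.4), transversal |
|---|---|---|---|---|
| 0.10 | 1.10 | 2.483 | 1.2100 | 4.2 |
| 0.25 | 1.25 | 2.581 | 1.5625 | 4.5 |
| 0.50 | 1.50 | 2.732 | 2.2500 | 5 |
| 0.75 | 1.75 | 2.871 | 3.0625 | 5 |

The two methods use three and four evaluations per iteration. At transversal solutions, the guaranteed efficiency index of (1.4) exceeds Newton's classical index $\sqrt2$ for every $p$. That of (1.3) does so only when $p>\frac72-2\sqrt2\approx0.672$.

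**Example 3.3.** A particular equation may do better than the worst case. Take the nonlinearity $f(\xi)=3|\xi|^{5/4}$ suggested by [14, 15], with $u(t)=t-\frac12$ and $g=u-Kf(u)$. Since $|f'(u)|<8$, conditions (2.1)–(2.3) hold with $p=\frac14$. Method (1.5) has local order six by Theorem 2.3. We show that (1.4) has local order five.

For small $e$ put $\varepsilon=\|e''\|_{L^1}$, so that $\gamma\lesssim\varepsilon$. By (2.18) with $\sigma=0$ and Lemma 2.1, $\|c\|_0\lesssim\varepsilon^3$. Put $r=\|a\|_0+\|c\|_0\lesssim\varepsilon^2$. Since $f'$ is increasing,

$$\|T\|_{L^1}\le\|c\|_0\int_0^1\big(f'(u+r)-f'(u-r)\big)dt\lesssim\|c\|_0\,r\lesssim\varepsilon^5 .$$

Now (2.15) gives $\|e_+''\|_{L^1}\lesssim\|e''\|_{L^1}^5$.

## 4. Conclusions

At nonsingular transversal solutions of (1.6), a Hölder continuous derivative gives the higher order methods far more speed than the Hölder condition alone can guarantee. The sixth-order method keeps its order. The fifth-order methods have worst-case $R$-order $\min\{5,4+2p\}$. The third-order methods have worst-case $R$-order $1+\sqrt{2+2p}$ when the rule is not exact on quadratics. Both losses come from the squared increments of $f'$, which are absent from the classical error equations.

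The results concern the iterations in function space, and we have not computed explicit convergence radii. For method (1.3) with a rule exact on quadratics, such as Simpson's rule, we have proved only the lower bound.

## References

[1] A. Bensoussan, J.-L. Lions, G. Papanicolaou, *Asymptotic Analysis for Periodic Structures*, North-Holland, 1978.

[2] M.V. Berry, Z.V. Lewis, *On the Weierstrass-Mandelbrot fractal function*, Proc. Roy. Soc. London Ser. A, **370**(1980), 459-484.

[3] J.-M. Bony, *Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires*, Ann. Sci. École Norm. Sup., **14**(1981), 209-246.

[4] R. Catellier, M. Gubinelli, *Averaging along irregular curves and regularisation of ODEs*, Stochastic Process. Appl., **126**(2016), 2323-2366.

[5] A. Cordero, J.L. Hueso, E. Martínez, J.R. Torregrosa, *Increasing the convergence order of an iterative method for nonlinear systems*, Appl. Math. Lett., **25**(2012), 2369-2374.

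[6] O.P. Ferreira, *Local convergence of Newton's method under majorant condition*, arXiv:1002.4534.

[7] M. Frontini, E. Sormani, *Third-order methods from quadrature formulae for solving systems of nonlinear equations*, Appl. Math. Comput., **149**(2004), 771-782.

[8] L. Galeati, M. Gubinelli, *Noiseless regularisation by noise*, arXiv:2003.14264.

[9] D. Gilbarg, N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.

[10] M. Gubinelli, P. Imkeller, N. Perkowski, *Paracontrolled distributions and singular PDEs*, Forum Math. Pi, **3**(2015), e6.

[11] X. Jiao, H. Gao, *P-order: Unified convergence analysis for nonlinear iterative methods*, arXiv:2503.09478.

[12] J.M. Ortega, W.C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.

[13] A.Y. Özban, *Some new variants of Newton's method*, Appl. Math. Lett., **17**(2004), 677-682.

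[14] D. Sharma, S.K. Parhi, *On the local convergence of higher order methods in Banach spaces*, Fixed Point Theory, **22**(2021), no. 2, 855-870.

[15] S. Singh, D.K. Gupta, R.P. Badoni, E. Martínez, J.L. Hueso, *Local convergence of a parameter based iteration with Hölder continuous derivative in Banach spaces*, Calcolo, **54**(2017), 527-539.

[16] M. Ulbrich, *Semismooth Newton methods for operator equations in function spaces*, SIAM J. Optim., **13**(2003), 805-841.

[17] D. Wachsmuth, G. Wachsmuth, *Continuous differentiability of the signum function and Newton's method for bang-bang control*, arXiv:2509.24829.

[18] S. Weerakoon, T.G.I. Fernando, *A variant of Newton's method with accelerated third-order convergence*, Appl. Math. Lett., **13**(2000), no. 8, 87-93.

[19] L.C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math., **67**(1936), 251-282.
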